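\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\xopt}{\vx^\star}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title{RidgeBW: Solving Corrupted, Noisy Fourier Systems Near the Optimal Error Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
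A band-limited signal with $n$ coefficients is determined by $m$ samples even when $(m-n)/2$ of them are corrupted, and the Berlekamp--Welch algorithm finds it if the other samples are exact. When they carry noise, the best attainable error may be a constant or an exponential multiple of the noise, depending on where the samples and the corruptions lie. We introduce RidgeBW, a regularized Berlekamp--Welch method. For every sampling set and every pattern of at most $(m-n)/2$ corruptions, we bound its error by the conditioning of the system that remains after deleting each corrupted row and one partner row. No decoder can beat this quantity on both the pattern and its partner. The gap between the two bounds is polynomial in the inverse sample spacing for isolated corruptions, and quasi-polynomial for randomly placed ones. For a constant fraction of adversarially placed corruptions, with well-separated samples and $m=O(n)$, a polynomial-time variant amplifies noise by at most $H^{1+\varepsilon}$, where $H$ is a lower bound for all decoders. We also give a density condition under which the amplification is independent of the dimension.
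\end{abstract}

\section{Introduction}
Reconstructing a band-limited signal from irregular samples is a basic task in signal processing \cite{fgs}, and was an early test case for the randomized Kaczmarz method \cite{sv}. It amounts to solving a \emph{Fourier system} $\mA\vx=\vb$, whose $m\ge n$ rows are
\[
\va_i=n^{-1/2}\,(1,z_i,\dots,z_i^{n-1})
\]
for distinct nodes $z_1,\dots,z_m$ on the unit circle. The data typically suffer two kinds of damage at once:
\begin{itemize}
\item \emph{corruption}, which makes the entries in an unknown set $S$ of rows arbitrary, and
\item \emph{noise}, which moves each remaining entry by at most $\delta$.
\end{itemize}

For tall random matrices with subgaussian rows, the QuantileRK method of Haddock, Needell, Rebrova and Swartworth \cite{hnrs} withstands a small constant fraction of corruptions. Jarman and Needell \cite{jn} added noise, and obtained for its iterates a bound of the form
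\begin{equation}\label{eq:jn}
\mathbb{E}\norm{\vx_j-\xopt}^2\le\Big(1-\frac cn\Big)^j\norm{\vx_0-\xopt}^2+Cn\delta^2 .
\end{equation}
The last term is the \emph{error horizon}. They list signal processing among their motivations, and ask for weaker conditions on the system. Other work covers deterministic matrices whose large row submatrices are well conditioned \cite{stein}, streaming data \cite{batt}, and averaged updates \cite{sr}.

For Fourier systems, no method can have the horizon in \eqref{eq:jn} against a constant fraction of arbitrary corruptions, because deleting that many consecutive rows can leave an exponentially ill-conditioned matrix. The horizon must depend on the nodes and on $S$. The questions are then what the best horizon is, and whether it can be reached efficiently.

Without noise the answer is classical. A Fourier system is a Reed--Solomon code over $\mathbb{C}$, called a DFT code when the nodes are equispaced \cite{wolf,marshall}, and the Berlekamp--Welch algorithm \cite{bw} corrects the optimal number $\lfloor(m-n)/2\rfloor$ of corruptions. Such algebraic decoders are known to be sensitive to noise \cite{marvasti,mpb}.

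The published guarantees with noise that we know of are more restrictive. Minimizing the $\ell_1$ residual works when the corruptions have low local density \cite{dl}. Curve fitting algorithms \cite{ak,gz,kkp} use randomly drawn nodes. The strongest of these, due to Kane, Karmalkar and Price, has error $(2+\varepsilon)\delta$ under randomly placed corruptions, from $O(n\log n)$ samples. For equispaced nodes the problem is super-resolution on a grid. There the minimax error has been studied through exhaustive search \cite{donoho,dn}, and efficient methods have been analyzed for separated spikes \cite{cfg,moitra} and for separated clusters of sufficiently large spikes \cite{llf}.

Here we treat every set of nodes, up to the full number $\lfloor(m-n)/2\rfloor$ of corruptions, with no condition on their sizes. In algebraic coding, an error uses up as much redundancy as two erasures. We prove a corresponding rule for the error horizon, identify the two rows to be erased, and give a polynomial-time method that attains the rule up to an explicit factor.

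\section{Proposed Method}
\subsection{Preliminaries \& Notation}
We observe $\vb=\mA\xopt+\vb^C+\vr$, where $\vb^C$ is supported in an unknown \emph{pattern} $S\subset[m]$, and $\norm{\vr}_\infty\le\delta$ for a known $\delta>0$. A \emph{decoder} is any map $\cD:\mathbb{C}^m\to\mathbb{C}^n$. Its horizon on the pattern $S$ is
\[
\Err(\cD,S)=\sup\norm{\cD(\vb)-\xopt},
\]
the supremum being over all such $\xopt$, $\vb^C$ and $\vr$. The noise amplification of the system with the rows in $U$ deleted is
\[
H(U)=\sup\{\norm{\vx}:|\va_i\vx|\le1\text{ for all }i\notin U\}.
\]
It lies between $1/\sigma$ and $\sqrt m/\sigma$, where $\sigma$ is the $n$th singular value of the remaining rows.

The nodes are numbered counterclockwise, $m\ge2$, and $\Delta=\min_{i\ne j}|z_i-z_j|$, so that $m\Delta\le2\pi$. We write $\cP_a$ for the polynomials of degree at most $a$, and $p_\vx(z)=n^{-1/2}\sum_{l=0}^{n-1}x_lz^l$. Thus $\va_i\vx=p_\vx(z_i)$, and $|p_\vx|\le\norm{\vx}$ on the circle. Put
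\[
d=\Big\lfloor\frac{m-n}2\Big\rfloor,\qquad\eta=\frac\Delta{20},\qquad
\Gamma(D)=\Big(\frac{131}{D\Delta}\Big)^{2D},\qquad\Gamma(0)=1 .
\]
Unless stated otherwise, $C$ denotes an absolute constant.

A \emph{run} is a set of cyclically consecutive indices, possibly empty. Its \emph{excess} is the number of its indices in $S$ minus the number outside $S$. The \emph{burstiness} $B(S)$ is the largest excess of a run.

Suppose that $|S|<m/2$. The \emph{partner} of $i\in S$ is the first index $j$ after $i$ such that the run from $i$ to $j$ has excess zero. We write $S^+$ for the set of partners. The map $S\mapsto S^+$ is one step of the box--ball system of Takahashi and Satsuma \cite{ts}, on a cycle. If no two corrupted rows are adjacent, then $B(S)\le1$ and $S^+$ is $S$ shifted by one.

Finally, we fix evaluation points $w_1,\dots,w_n$. Start from the $n$th roots of unity. If one of them is closer than $\eta$ to a node, move it along the circle, away from that node, until the distance is $\eta$. Every $w_j$ is then at distance at least $\eta$ from every node.

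\subsection{RidgeBW}
The Berlekamp--Welch algorithm solves linear equations for a \emph{locator}, a polynomial vanishing at the corrupted nodes. Under noise, the roots of the locator are unreliable, so we never compute them. For each evaluation point $w$ we find a polynomial that equals $1$ at $w$, nearly satisfies the equations, and has small norm. The estimate of $p_{\xopt}(w)$ is one more unknown in the same least squares problem. Choosing a filter from the data so as to compete with an unknown ideal filter is an idea from adaptive denoising \cite{jnem}.

Algorithm~\ref{alg} gives the method. It uses $O(nm^3)$ arithmetic operations and square roots, and needs no information about $S$.

\begin{algorithm}
\caption{RidgeBW}\label{alg}
\begin{algorithmic}[1]
\Procedure{RidgeBW}{$z_1,\dots,z_m,\vb,n,\delta$}
\For{$j=1,\dots,n$}
\State $\ell_i=\prod_{l\ne i}(w_j-z_l)/(z_i-z_l)$ for $i\in[m]$
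\State find a basis $\phi=(\phi_0,\dots,\phi_d)^\top$ of $\cP_d$, orthonormal for $\sum_i|\ell_i|f(z_i)\overline{g(z_i)}$
\State $\mM=\sum_i\ell_ib_i\,\phi(z_i)\phi(z_i)^\top$, \quad $\vv=\phi(w_j)$
\State $(\vc_j,\theta_j)=\arg\min\{\norm{\mM\vc-\theta\vv}^2+\delta^2\norm{\vc}^2:\ \vv^\top\vc=1,\ \theta\in\mathbb{C}\}$
\EndFor
\State \Return the vector $\hat\vx$ with $p_{\hat\vx}(w_j)=\theta_j$ for all $j$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Our main result compares the horizon of RidgeBW with that of all other decoders, pattern by pattern.

\begin{theorem}\label{thm:main}
For any distinct nodes on the unit circle and any pattern with $|S|\le(m-n)/2$,
\begin{equation}\label{eq:main}
\Err(\mathrm{RidgeBW},S)\le C\Delta^{-7}\,\Gamma(B(S))\,H(S\cup S^+)\,\delta .
\end{equation}
Conversely, every decoder $\cD$, even one designed for this $S$, satisfies
\begin{equation}\label{eq:converse}
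\max\{\Err(\cD,S),\Err(\cD,S^+)\}\ge H(S\cup S^+)\,\delta .
\end{equation}
\end{theorem}

\begin{remark}
If no two corruptions are adjacent, the two bounds differ by a factor $C\Delta^{-9}$. For polynomially separated nodes this is $O(\log m)$ digits, while $H(S\cup S^+)$ itself may cost a number of digits proportional to $m$. Section~\ref{sec:ex} shows that a factor $\Delta^{-\Omega(B(S))}$ in \eqref{eq:main} is unavoidable for any decoder.
\end{remark}

When the corrupted rows are chosen at random and their values adversarially, the comparison holds for the whole distribution of the horizon.

\begin{corollary}\label{cor:random}
Let $S$ be a uniformly random set of $\beta m\le(m-n)/2$ rows. Put $B_0=2\log m/(1-2\beta)$ and $G=C\Delta^{-7}(131/\Delta)^{2B_0}$. Then for every decoder $\cD$ and every $h>0$,
\[
\mathbb{P}\big(\Err(\mathrm{RidgeBW},S)>Gh\big)\le2\,\mathbb{P}\big(\Err(\cD,S)>h\big)+m^{-2}.
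\]
\end{corollary}

For fixed $\beta<1/2$ and polynomially separated nodes, $\log G=O(\log^2m)$. An adversary who also chooses the rows can create long bursts, for which $\Gamma(B(S))$ is exponentially large. The next result handles this case.

\begin{theorem}\label{thm:worst}
Let $k\le(m-n)/2$ and $H_{2k}=\max_{|U|\le2k}H(U)$. Every decoder has $\max_{|S|\le k}\Err(\cD,S)\ge H_{2k}\delta$. For each integer $1\le L\le m$, there is a decoder $\cD_L$ using $m^{O(m/L)}$ operations such that
\begin{equation}\label{eq:worst}
\max_{|S|\le k}\Err(\cD_L,S)\le C\Delta^{-7}\,\Gamma(L)^2\,H_{2k}\,\delta .
\end{equation}
In particular, fix $c,\varepsilon>0$. If $n,k\ge cm$, $\Delta\ge c/m$ and $m$ is large enough, then the horizon $H_{2k}^{1+\varepsilon}\delta$ is attained with polynomially many operations.
\end{theorem}

Our last result recovers the horizon in \eqref{eq:jn} whenever clean samples outnumber corrupted ones by more than the Nyquist rate. For $S=\emptyset$, its hypothesis is a periodic form of Beurling's sampling condition \cite{beurling}.

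\begin{theorem}\label{thm:density}
Fix $c,\varepsilon>0$, and let $\Delta\ge c/n$, $|S|\le(m-n)/2$ and $D\ge1$. Suppose that for every $t\in[0,1]$, every arc of length $2\pi t$ satisfies
\[
\#\{i\notin S:z_i\text{ in the arc}\}-\#\{i\in S:z_i\text{ in the arc}\}\ge(1+\varepsilon)nt-D .
\]
Then $\Err(\mathrm{RidgeBW},S)^2\le e^{C'D}\,n\delta^2$, where $C'$ depends only on $c$ and $\varepsilon$.
\end{theorem}

\subsection{Proof of Main Result}
We first reduce to estimating $p=p_{\xopt}$ at one point. Each $w_j$ differs from a root of unity by an angle $\alpha_j$ with $|\alpha_j|\le\pi\eta/2\le\pi^2/(20m)<1/(2n)$. Let $\mW$ be the matrix of $\vx\mapsto(p_\vx(w_j))_j$, and let $\mW_0$ be the unitary matrix obtained when all $\alpha_j=0$. Then
\[
\mW=\sum_{q\ge0}\frac{\mathrm{i}^q}{q!}\operatorname{diag}(\alpha_1,\dots,\alpha_n)^q\,\mW_0\,\operatorname{diag}(0,\dots,n-1)^q ,
\]
so $\norm{\mW-\mW_0}\le e^{1/2}-1<2/3$. Hence $\hat\vx$ is well defined, and
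\begin{equation}\label{eq:assemble}
\norm{\hat\vx-\xopt}\le3\sqrt n\,\max_j|\theta_j-p(w_j)| .
\end{equation}

From now on, fix a point $w$ of the circle at distance at least $\eta$ from every node. We analyze a slightly more general least squares problem, which will also serve for Theorem~\ref{thm:worst}.

A \emph{test} consists of a set $X\subset[m]$, degrees $d_+,d_-\ge0$ with $n+d_++d_-\le|X|$, and weights $\omega_i>0$ for $i\in X$. Put $\ell_i=\prod_{l\in X\setminus\{i\}}(w-z_l)/(z_i-z_l)$. For $f\in\cP_{d_+}$, $g\in\cP_{d_-}$ and $\theta\in\mathbb{C}$, define
\[
\norm{f}_+^2=\sum_{i\in X}|\ell_i|\,\omega_i|f(z_i)|^2,\qquad
\norm{g}_-^2=\sum_{i\in X}|\ell_i|\,\omega_i^{-1}|g(z_i)|^2,\qquad
M(f,g)=\sum_{i\in X}\ell_ib_if(z_i)g(z_i),
\]
\[
\operatorname{res}(f,\theta)=\max_{\norm{g}_-=1}|M(f,g)-\theta g(w)|,\qquad
\Phi(\theta)=\min_{f(w)=1}\big\{\operatorname{res}(f,\theta)^2+\delta^2\norm{f}_+^2\big\}.
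\]
Algorithm~\ref{alg} minimizes $\Phi$ for the \emph{basic test}, in which $X=[m]$, $d_+=d_-=d$ and $\omega_i=1$.

\begin{lemma}\label{lem:test}
The following hold in every test.
\begin{enumerate}
\item[(i)] If $f\in\cP_{d_+}$ vanishes at the nodes in $S\cap X$ and $f(w)=1$, then $\Phi(p(w))\le2\delta^2\norm{f}_+^2$.
\item[(ii)] If $g\in\cP_{d_-}$ vanishes at the nodes in $S\cap X$ and $g(w)=1$, then $|\theta-p(w)|\le\sqrt{2\Phi(\theta)}\,\norm{g}_-$ for every $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any $f\in\cP_{d_+}$ and $g\in\cP_{d_-}$, the product $pfg$ has degree less than $|X|$. Lagrange interpolation therefore gives $\sum_{i\in X}\ell_i\,(pfg)(z_i)=(pfg)(w)$. If either $f$ or $g$ vanishes at the nodes in $S\cap X$, the corruptions contribute nothing to $M(f,g)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:key}
|M(f,g)-p(w)f(w)g(w)|=\Big|\sum_{i\in X}\ell_ir_if(z_i)g(z_i)\Big|\le\delta\norm{f}_+\norm{g}_- .
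\end{equation}
In case (i), this says that $\operatorname{res}(f,p(w))\le\delta\norm{f}_+$, which is enough. In case (ii), let $f$ attain the minimum defining $\Phi(\theta)$. Then \eqref{eq:key} gives
\[
|\theta-p(w)|\le|\theta-M(f,g)|+|M(f,g)-p(w)|
\le\big(\operatorname{res}(f,\theta)+\delta\norm{f}_+\big)\norm{g}_-\le\sqrt{2\Phi(\theta)}\,\norm{g}_- .\qedhere
\]
\end{proof}

In the basic test the two norms agree. Applying both parts to one polynomial, the minimizer $\hat\theta$ of $\Phi$ satisfies
\begin{equation}\label{eq:oracle}
|\hat\theta-p(w)|\le2\delta\norm{f}_+^2
\quad\text{for every }f\in\cP_d\text{ that vanishes at the nodes in $S$ and has }f(w)=1 .
\end{equation}

It remains to find such an $f$ of small norm. The square $f^2$ has a double root at each corrupted node. We will show that moving one of the two roots to the partner node changes little. For $Y\subset[m]$, put
\[
E_Y(z)=\prod_{j\in Y}\frac{z-z_j}{w-z_j},\qquad
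\pi_Y(i)=\prod_{j\in Y}\frac{\max(|z_i-z_j|,\eta)}{|w-z_j|},\qquad
\tau_i=\frac{\eta}{|w-z_i|}\le1 .
\]
Then $E_Y(w)=1$, and $\pi_Y$ is multiplicative over disjoint unions. In every test,
\begin{equation}\label{eq:pi}
|E_Y(z_i)|\le\pi_Y(i),\qquad|\ell_i|=\frac{\tau_i}{\pi_X(i)}\qquad(i\in X).
\end{equation}
The points of the circle within distance $s$ of a point $\zeta$ of the circle form an arc of length at most $\pi s$. Hence
\begin{equation}\label{eq:count}
\#\{j:|\zeta-z_j|\le s\}\le1+\pi s/\Delta,\qquad\text{which is at most }24s/\Delta\text{ when }s\ge\eta .
\end{equation}
Call $Y$ and $Y'$ \emph{$D$-close} if $\big||Y\cap Z|-|Y'\cap Z|\big|\le D$ for every run $Z$.

\begin{lemma}\label{lem:close}
If $Y$ and $Y'$ are $D$-close, with $D\le m$, then $\pi_Y(i)\le\Gamma(D)\,\pi_{Y'}(i)$ for every $i$.
\end{lemma}
\begin{proof}
If $D=0$ the sets are equal, so let $D>0$. Let $\nu(\zeta,s)$ be the number of nodes of $Y$ within distance $s$ of $\zeta$, minus the same count for $Y'$. For $0\le x\le2$ we have $\log\max(x,\eta)=\log2-\int_\eta^2\mathbf 1\{x\le s\}\,ds/s$. Therefore
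\[
\log\frac{\pi_Y(i)}{\pi_{Y'}(i)}=\int_\eta^2\big(\nu(w,s)-\nu(z_i,s)\big)\frac{ds}s .
\]
By closeness and \eqref{eq:count}, $|\nu(\zeta,s)|\le\min(D,24s/\Delta)$ in this range. Since $D\Delta/24<2$, the right side is at most
\[
2\int_0^2\min\Big(D,\frac{24s}\Delta\Big)\frac{ds}s=2D\log\frac{48e}{D\Delta}\le\log\Gamma(D).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:partner}
Let $|S|<m/2$. Then $S^+$ is disjoint from $S$, has the same size, and is $B(S)$-close to $S$. Moreover, $S^+$ determines $S$.
\end{lemma}
\begin{proof}
Starting from $i\in S$, the excess begins at $1$, moves by $\pm1$, and is negative after a full turn. So the partner $j$ exists, and $j\notin S$. Read the indices in $S$ as opening brackets and the others as closing brackets. The run from $i$ to $j$ is then a balanced bracket word in which $i$ is matched with $j$, and the matched pairs inside it are partners. In particular, different elements of $S$ have different partners.

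Within this run, the closing brackets are exactly the elements of $S^+$. Thus $i$ is the first index, going backwards from $j$, at which we have met equally many elements and non-elements of $S^+$. This recovers $S$ from $S^+$.

For a gap between consecutive indices, let $Q$ be the number of pairs whose runs cover the gap. These runs are nested, and the part of the outermost one that precedes the gap has excess $Q$. Hence $0\le Q\le B(S)$. Passing an index raises $Q$ by one if the index is in $S$, lowers it by one if the index is in $S^+$, and otherwise leaves it unchanged. So for any run $Z$, the number $|S\cap Z|-|S^+\cap Z|$ is a difference of two values of $Q$.
\end{proof}

The next lemma says where to put the remaining roots of $f$. Define
\[
H_w(U)=\sup\{|u(w)|:u\in\cP_{n-1},\ |u(z_i)|\le1\text{ for all }i\notin U\},
\]
and note that $H_w(U)\le H(U)$.

\begin{lemma}\label{lem:complete}
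If $|U|\le m-n$, there is a set $R\subset[m]$ of size $\lfloor(m-n-|U|)/2\rfloor$ such that
\[
\tau_i\,\frac{\pi_R(i)^2}{\pi_{U^c}(i)}\le2n\,\Gamma(2)\,H_w(U)\qquad\text{for all }i\in[m].
\]
\end{lemma}
\begin{proof}
Choose $I\subset U^c$ of size $n$ to maximize the modulus of the Vandermonde determinant; that is, choose Fekete points. Let $u_j\in\cP_{n-1}$, $j\in I$, be the Lagrange basis for these nodes. Each value $u_j(z_i)$ is a ratio of two Vandermonde determinants, so maximality gives $|u_j(z_i)|\le1$ for $i\in U^c$. Hence $|u_j(w)|\le H_w(U)$.

We claim that $\tau_i/\pi_I(i)\le2nH_w(U)$ for every $i$. If $i\in I$, the left side equals $|u_i(w)|$, and the claim holds. If $i\notin I$, then $|E_I(z_i)|=\pi_I(i)$, and
\[
1=\sum_{j\in I}u_j(z_i)=E_I(z_i)\sum_{j\in I}u_j(w)\,\frac{w-z_j}{z_i-z_j}.
\]
Using $|w-z_j|\le|w-z_i|+|z_i-z_j|$, we obtain
\[
\frac{\tau_i}{\pi_I(i)}\le H_w(U)\sum_{j\in I}\Big(\frac\eta{|z_i-z_j|}+\frac\eta{|w-z_i|}\Big)\le2nH_w(U).
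\]

Now list $U^c\setminus I$ in increasing order. Let $R$ consist of the entries in even positions, and $R'$ of those in odd positions. Then $R$ has the stated size and is $2$-close to $R'$. Since $\pi_R^2/\pi_{U^c}=(\pi_R/\pi_{R'})/\pi_I$, the claim and Lemma~\ref{lem:close} finish the proof.
\end{proof}

The lower bounds come from the standard two-point argument.

\begin{lemma}\label{lem:two}
For any patterns $S,S'$ and any decoder, $\max\{\Err(\cD,S),\Err(\cD,S')\}\ge H(S\cup S')\,\delta$.
\end{lemma}
\begin{proof}
Take $\vx$ with $|\va_i\vx|\le\delta$ outside $S\cup S'$. Set $b_i=-\va_i\vx$ on $S$, $b_i=\va_i\vx$ on $S'\setminus S$, and $b_i=0$ elsewhere. These data arise from the solution $\vx$ with pattern $S$, and also from the solution $-\vx$ with pattern $S'$. The output is at distance at least $\norm{\vx}$ from one of the two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
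Let $U=S\cup S^+$, which has size $2|S|\le m-n$, and take $R$ from Lemma~\ref{lem:complete}. The polynomial $f=E_SE_R$ has degree $d$, vanishes at the nodes in $S$, and equals $1$ at $w$. We have $\pi_{[m]}=\pi_S\pi_{S^+}\pi_{U^c}$. So in the basic test, \eqref{eq:pi} and Lemmas~\ref{lem:close}--\ref{lem:complete} give
\[
\norm{f}_+^2\le\sum_{i=1}^m\frac{\pi_S(i)}{\pi_{S^+}(i)}\cdot\tau_i\frac{\pi_R(i)^2}{\pi_{U^c}(i)}
\le2mn\,\Gamma(2)\,\Gamma(B(S))\,H_w(U).
\]
By \eqref{eq:oracle},
\begin{equation}\label{eq:pointwise}
|\hat\theta-p(w)|\le4mn\,\Gamma(2)\,\Gamma(B(S))\,H_w(S\cup S^+)\,\delta .
\end{equation}
Since $n\le m\le2\pi/\Delta$ and $\Delta\le2$, we have $mn^{3/2}\Gamma(2)\le C\Delta^{-7}$. Now \eqref{eq:assemble} gives \eqref{eq:main}, and Lemma~\ref{lem:two} gives \eqref{eq:converse}.
\end{proof}

\begin{remark}
The pointwise bound \eqref{eq:pointwise} also holds, with the same proof, when $w$ and the nodes lie in $[-1,1]$ and the nodes are numbered in increasing order. It therefore applies to ordinary polynomial regression with an arbitrary design.
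\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
By Hoeffding's inequality \cite{hoeffding}, a sum of $N$ signs drawn without replacement exceeds its mean by $u$ with probability at most $e^{-u^2/(2N)}$. The excess of a run of length $N$ has mean $-(1-2\beta)N$, and $((1-2\beta)N+B_0)^2\ge4(1-2\beta)NB_0$. So this excess is above $B_0$ with probability at most $m^{-4}$. There are at most $m^2$ nonempty runs, and hence $\mathbb{P}(B(S)>B_0)\le m^{-2}$.

Suppose that $B(S)\le B_0$ and $\Err(\mathrm{RidgeBW},S)>Gh$. Then \eqref{eq:main} gives $H(S\cup S^+)\delta>h$. By \eqref{eq:converse}, either $\Err(\cD,S)>h$ or $\Err(\cD,S^+)>h$. By Lemma~\ref{lem:partner}, the map $S\mapsto S^+$ permutes the sets of size $\beta m$, so these two events are equally likely.
\end{proof}

\subsection{Proof for Adversarial Patterns}
A burst is better erased than located. As in Forney's generalized minimum distance decoding \cite{forney}, we try many sets of erasures. We use one test for each pair of coarse descriptions of a pattern.

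\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Every set of size at most $2k$ is a union of two sets of size at most $k$, so the lower bound follows from Lemma~\ref{lem:two}.

\emph{The tests.} Split $[m]$ into $\lceil m/L\rceil$ runs $Z_l$ of length at most $L$. A \emph{type} is an integer vector $s$ with $0\le s_l\le|Z_l|$ and $\sum_ls_l\le k$. There are $m^{O(m/L)}$ types, and the true one is $s^\star=(|S\cap Z_l|)_l$.

Given types $s$ and $t$, let $X$ be the union of those $Z_l$ for which $s_l+t_l\le|Z_l|$. Choose disjoint sets $Y,Y'\subset X$ having $s_l$ and $t_l$ elements, respectively, in each such $Z_l$. The set $U=X^c\cup Y\cup Y'$ has at most $s_l+t_l$ elements in every $Z_l$, so $|U|\le2k\le m-n$. Put
\[
d_0=\Big\lfloor\frac{m-n-|U|}2\Big\rfloor,\qquad d_+=|Y|+d_0,\qquad d_-=|Y'|+d_0,\qquad\omega_i=\frac{\pi_{Y'}(i)}{\pi_Y(i)} .
\]
This is a test, because $|X|=m-|U|+|Y|+|Y'|\ge n+d_++d_-$. Call its objective $\Phi_{s,t}$. In orthonormal bases, $\Phi_{s,t}(\theta)$ is the value of a complex least squares problem whose right-hand side is affine in $\theta$. Therefore
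\[
\Phi_{s,t}(\theta)=\mu_{s,t}+\gamma_{s,t}|\theta-\theta_{s,t}|^2,\qquad\mu_{s,t},\gamma_{s,t}\ge0,
\]
and the three parameters can be computed with $O(m^3)$ operations.

\emph{The decoder.} At each evaluation point $w$, choose the pair of types $(s,t')$ that minimizes the score $\max_t\Phi_{s,t}(\theta_{s,t'})$. Call it $(\hat s,\hat t)$, and set $\hat\theta=\theta_{\hat s,\hat t}$. Then interpolate as in Algorithm~\ref{alg}. This takes $m^{O(m/L)}$ operations.

\emph{Locators of small norm.} Let $\Lambda=2mn\,\Gamma(2)\,\Gamma(L)^2H_{2k}$. Consider a test with $s=s^\star$. The sets $S\cap X$ and $Y$ have equal counts in every $Z_l$, so their counts in any subset of $Z_l$ differ by at most $L/2$. A run meets at most two of the $Z_l$ partially. Hence $S\cap X$ and $Y$ are $L$-close.

Take $R$ from Lemma~\ref{lem:complete} for the set $U$ of this test, and put $f=E_{S\cap X}E_R\in\cP_{d_+}$. Since $\pi_X=\pi_Y\pi_{Y'}\pi_{U^c}$, \eqref{eq:pi} and Lemma~\ref{lem:close} give
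\[
\norm{f}_+^2\le\sum_{i\in X}\Big(\frac{\pi_{S\cap X}(i)}{\pi_Y(i)}\Big)^2\tau_i\frac{\pi_R(i)^2}{\pi_{U^c}(i)}\le\Lambda .
\]
If instead $t=s^\star$, the same computation with $Y$ and $Y'$ exchanged shows that $g=E_{S\cap X}E_R$ lies in $\cP_{d_-}$ and has $\norm{g}_-^2\le\Lambda$. By Lemma~\ref{lem:test}, for all $s$, $t$ and $\theta$,
\begin{equation}\label{eq:both}
\Phi_{s^\star,t}(p(w))\le2\delta^2\Lambda,\qquad|\theta-p(w)|^2\le2\Lambda\,\Phi_{s,s^\star}(\theta).
\end{equation}

\emph{Accuracy.} Let $t'$ maximize $\gamma_{s^\star,t'}$. For every $t$,
\begin{align*}
\Phi_{s^\star,t}(\theta_{s^\star,t'})
&\le\mu_{s^\star,t}+2\gamma_{s^\star,t}|p(w)-\theta_{s^\star,t}|^2+2\gamma_{s^\star,t'}|p(w)-\theta_{s^\star,t'}|^2\\
&\le2\Phi_{s^\star,t}(p(w))+2\Phi_{s^\star,t'}(p(w))\le8\delta^2\Lambda .
\end{align*}
So the winning score is at most $8\delta^2\Lambda$. In particular $\Phi_{\hat s,s^\star}(\hat\theta)\le8\delta^2\Lambda$, and \eqref{eq:both} gives $|\hat\theta-p(w)|\le4\delta\Lambda$. Together with \eqref{eq:assemble}, this proves \eqref{eq:worst}.

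\emph{The exponent.} Some $2k+1$ consecutive gaps between nodes span an angle of at least $2\pi(2k+1)/m$. Delete the $2k$ nodes inside this arc, and let $\zeta$ be its midpoint. The polynomial $((1+z/\zeta)/2)^{n-1}$ equals $1$ at $\zeta$, and has modulus at most $\cos(\pi k/m)^{n-1}$ at the remaining nodes. Hence
\begin{equation}\label{eq:exp}
H_{2k}\ge\cos(\pi k/m)^{-(n-1)} .
\end{equation}
If $n,k\ge cm$ and $m$ is large, this is at least $e^{c'm}$, where $c'>0$ depends only on $c$. Take $L=\lceil\lambda m\rceil$ for a small constant $\lambda>0$. Since $\Delta\ge c/m$, the factor $C\Delta^{-7}\Gamma(L)^2$ has logarithm at most $4\lambda m\log(131/(c\lambda))+O(\log m)$. This is less than $\varepsilon c'm$ when $\lambda$ is small enough and $m$ is large. The number of operations is then $m^{O(1/\lambda)}$.
\end{proof}

\subsection{Proof of the Dimension-Free Bound}
\begin{proof}[Proof of Theorem~\ref{thm:density}]
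In this proof, $C_1,C_2,\dots$ depend only on $c$ and $\varepsilon$. By \eqref{eq:assemble} and \eqref{eq:oracle}, it suffices to find $f$ as in \eqref{eq:oracle} with $\norm{f}_+^2\le e^{C_1D}$ in the basic test.

If $D>\varepsilon n/6$, take $f=E_S$. Then $\norm{f}_+^2\le\sum_i\pi_S(i)/\pi_{S^c}(i)\le m\Gamma(m)$. This is at most $e^{C_1D}$, since $m\Delta\ge c$ and $m\le2\pi n/c$. From now on, assume that $D\le\varepsilon n/6$.

\emph{Choosing the roots.} Traverse the circle as $we^{2\pi\mathrm{i}t}$, $0\le t\le1$, building a set $F\supset S$ along the way. Let $V(t)$ be the number of nodes passed that are outside $F$, minus the number that are in $F$, minus $(1+\varepsilon)nt$. Put a node in $F$ if it is in $S$, or if $V$ is positive just before it.

This rule keeps $V\le1$. At the start, and just after each node of $F\setminus S$, we have $V\ge-1$. Until the next node of $F\setminus S$, the hypothesis prevents $V$ from dropping by more than $D$. Thus $|V|\le D+1\le2D$ throughout. At $t=1$ we get $m-n-2|F|\ge\varepsilon n-D-1$, so
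\[
N:=d-|F|\ge\tfrac12(\varepsilon n-D-2)\ge\varepsilon n/4 .
\]

\emph{Bounding the weights.} Fix $i$. Put $\rho=D\Delta$ and $y_i=|z_i-w|/\rho$, and for $s>0$ let
\[
\psi_s(z)=\log\max(|w-z|,s)-\log\max(|z_i-z|,s).
\]
Then $\log(\pi_F(i)/\pi_{F^c}(i))=\sum_{j\notin F}\psi_\eta(z_j)-\sum_{j\in F}\psi_\eta(z_j)$. By \eqref{eq:count}, replacing $\psi_\eta$ by $\psi_\rho$ changes this expression by at most $2\int_\eta^\rho(24s/\Delta)\,ds/s\le48D$. By rotation invariance, $\psi_\rho$ has mean zero on the circle. So the new expression is the Stieltjes integral $\int\psi_\rho\,dV$.

The function $\psi_\rho$ is continuous, and $|\psi_\rho|\le\log(1+y_i)$. Cut the circle at $\pm w$, at $\pm z_i$, and at the points at distance $\rho$ from $w$ or from $z_i$. On each of the at most eight resulting arcs, $\psi_\rho$ equals a constant plus one of
\[
0,\qquad\log|w-z|,\qquad-\log|z_i-z|,\qquad\log\Big|\frac{w-z}{z_i-z}\Big| .
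\]
Each of these is monotone on such an arc; for the last one, note that $(w-z)/(z_i-z)$ maps the circle bijectively to an extended line through $0$. So $\psi_\rho$ has total variation at most $16\log(1+y_i)$. Integrating by parts, $|\int\psi_\rho\,dV|\le2D\cdot17\log(1+y_i)$. By \eqref{eq:pi},
\begin{equation}\label{eq:growth}
|\ell_i|\,|E_F(z_i)|^2\le\frac{\pi_F(i)}{\pi_{F^c}(i)}\le e^{48D}(1+y_i)^{34D}.
\end{equation}

\emph{Localizing.} We use the remaining $N$ degrees to cancel this growth. Let $q=\lceil17D\rceil+1\le19D$ and $J=\lfloor N/q\rfloor+1$, and put
\[
K(z)=\Big(\frac1J\sum_{l=0}^{J-1}(z/w)^l\Big)^q .
\]
Then $K\in\cP_N$ and $K(w)=1$. Moreover, $J|z_i-w|\ge(N/q)D\Delta y_i\ge\varepsilon cy_i/76$. Hence
\[
|K(z_i)|^2\le\min\Big(1,\frac2{J|z_i-w|}\Big)^{2q}\le e^{C_2D}(1+y_i)^{-34D-2}.
\]
The polynomial $f=E_FK$ lies in $\cP_d$, vanishes at the nodes in $S$, and equals $1$ at $w$. By \eqref{eq:growth} and \eqref{eq:count},
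\[
\norm{f}_+^2\le e^{C_3D}\sum_i(1+y_i)^{-2}\le e^{C_3D}\int_0^\infty\frac{2(1+\pi Dy)}{(1+y)^3}\,dy=e^{C_3D}(1+\pi D).\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}
The following examples show how far the results can be improved. They are analytical; we report no numerical experiments.

\emph{Spread-out corruptions in a DFT code.} Take equispaced nodes, so that $\Delta\ge4/m$, and keep $m/n$ bounded. Suppose that every run of $N$ rows contains at most $\beta N+D$ corruptions, where $\beta<1/2$ and $D\ge1$. If $(1-2\beta)m\ge(1+\varepsilon)n$ and $D\le\varepsilon n/2$, then Theorem~\ref{thm:density} applies with $2D+1$ in place of $D$. It gives
\[
\norm{\hat\vx-\xopt}^2\le e^{O(D)}n\delta^2 .
\]
The oversampling factor $1/(1-2\beta)$ is sharp. Suppose that $(1-2\beta)m<n$, and let $S$ consist of $\beta m$ evenly spread rows. Deleting $S$ and its shift $S^+$ leaves fewer than $n$ rows, so $H(S\cup S^+)=\infty$. By Lemma~\ref{lem:two}, every decoder has an infinite horizon on one of these two patterns.

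\emph{Concentrated corruptions in a DFT code.} Let $S$ consist of every other row in a run of $2k\le m-n$ rows. Then $S\cup S^+$ is a run of $2k$ rows. As in \eqref{eq:exp}, $H(S\cup S^+)$ is exponentially large when $k$ and $n$ are proportional to $m$. Theorem~\ref{thm:main} matches this quantity within a factor $O(m^9)$, without knowing the location or the length of the run.

\emph{Burstiness must appear in \eqref{eq:main}.} Fix an even $B\ge2$, and let $n=2B+2$. Take $B$ fixed nodes in the open upper half of the circle, forming a pattern $S$, and $B$ in the open lower half, forming a pattern $S'$. Add a cluster of $2B$ nodes with spacing $\Delta$ around each of $\pm1$, and let $\Delta\to0$. Both patterns have burstiness $B$, and the partners of each lie in one cluster.

Interpolating at $S'$ and at $B/2+1$ undeleted nodes of each cluster shows that $H(S\cup S^+)=O(\Delta^{-B/2})$. The same holds for $S'$. On the other hand, the polynomial $(z^2-1)^B$ shows that $H(S\cup S')=\Omega(\Delta^{-B})$. The implied constants do not depend on $\Delta$. By Lemma~\ref{lem:two}, every decoder exceeds the benchmark of Theorem~\ref{thm:main} by a factor $\Omega(\Delta^{-B/2})$ on one of the two patterns.

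\emph{The noise level must be supplied.} Jarman and Needell \cite{jn} remark that one may choose which errors to regard as noise and which as corruptions. For Fourier systems, the data cannot make this choice. Take $\vx$ with $|\va_i\vx|\le\delta$ outside $S$, and set $b_i=\va_i\vx$ outside $S$ and $b_i=0$ on $S$. These data are noiseless, with pattern $S$, for the solution $\vx$. They are also uncorrupted, with noise at most $\delta$, for the solution $0$. So a decoder that is exact on noiseless data with pattern $S$ has $\Err(\cD,\emptyset)\ge H(S)\delta$, which can be exponentially larger than $H(\emptyset)\delta$.

\section{Conclusion and Future Work}
For Fourier systems with arbitrary nodes, a corruption affects the error horizon as two erasures do, up to a factor determined by the node spacing and the burstiness. RidgeBW attains this by solving $n$ least squares problems, and tolerates as many corruptions as exact algebraic decoding.

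Against fully adversarial patterns, Theorem~\ref{thm:worst} approaches the optimal exponent, but we have not shown that $H_{2k}$ can be matched within a polynomial factor in polynomial time. Our analysis also assumes exact arithmetic, and the method costs more than a Kaczmarz iteration, so a floating-point analysis and a row-action implementation would be useful. Finally, Lemma~\ref{lem:test} needs only a formula that reproduces the products $pfg$ from their samples. It therefore applies to band-limited images as well, where we do not know whether the resulting horizon is close to optimal.

\end{document}
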